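# Cutting the Cake at Random: Limits on Verifying Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Slice language of Bertram, Levinson, and Hsu translates cake-cutting protocols soundly and completely into logical formulas, and envy-freeness of its linear programs is known to be decidable. Recent protocols also draw uniformly random real numbers. We study how far the approach extends when such draws are added to loop-free Slice programs with exact linear arithmetic.

For densities bounded above and away from zero, envy-freeness with probability one remains decidable: it is complete for the universal theory of the reals. Allowing any rational error probability in $(0,1)$ makes the problem undecidable, already for two agents, five queries per run, and piecewise-constant densities. For unrestricted valuations, the problem with positive error is $\Pi^1_1$-complete. With more queries, both lower bounds hold even for distinguishing a worst-case probability of envy at most $\varepsilon$ from one equal to $1$.

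## 1 Introduction

A protocol for dividing a cake makes random choices. Its designer claims that, whatever the agents' preferences, it causes envy at most one time in a hundred. Can a tool check this claim?

Without randomness, such tools exist. Bertram, Levinson, and Hsu [2023] introduced Slice, a loop-free language for protocols in the Robertson-Webb query model, with a sound and complete translation from programs to first-order constraints. Bertram, Lai, and Hsu [2024] then showed that every execution can be reproduced with piecewise uniform valuations. It follows that envy-freeness is decidable for programs with linear arithmetic.

### 1.1 Randomized Protocols: A Challenge for Verification

Randomization has been used to make cake cutting faster [Edmonds and Pruhs 2006] and to make it truthful [Mossel and Tamuz 2010]. Recently, Mackenzie and Suzuki [2026] obtained envy-free divisions with polynomially many queries in expectation, using uniform draws from $(0,1)$. They also give a bounded version that succeeds with a prescribed probability.

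Adding such draws to Slice looks harmless. Programs still have no loops, and each run still inspects the valuations at finitely many points. However, a probabilistic guarantee concerns uncountably many runs, all querying the same valuations. We will see that a few random queries can force a valuation to encode an entire computation.

### 1.2 This Work: Where Verification Stops

We add one primitive, $\mathsf{rand}$, to the linear fragment of Slice. The table summarizes the outcome, for any rational $p\in(0,1)$.

| The protocol is envy-free… | Densities bounded above and away from 0 | Unrestricted valuations |
|---|---|---|
| on every run | decidable (essentially known) | decidable (essentially known) |
| with probability $1$ | **$\forall\mathbb R$-complete** | left open |
| with probability $\ge 1-p$ | **undecidable** | **$\Pi^1_1$-complete** |

So for the valuations that Slice allows, no computable translation of error bounds is sound and complete, even if its target is true first-order arithmetic. Approximation does not help, since it is just as hard to tell a protocol that rarely fails from one that can be made to fail almost always.

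*Outline.* Section 2 gives the model and a toy example. The technical contributions follow.

- We show how a protocol can test functions stored in a valuation (Section 3).
- We give a three-query test for Diophantine equations, which yields undecidability (Section 4).
- We give a test for infinite recurring tilings, which yields $\Pi^1_1$-completeness (Section 5).
- We decide envy-freeness with probability one, for densities bounded above and away from zero, by differentiating the constraints (Section 6).

Section 7 covers related work and Section 8 lists open questions. Four proofs are deferred to Appendix A.

## 2 Randomized Fair Division: Preliminaries and a Toy Example

### 2.1 Mathematical Preliminaries

*Valuations.* The cake is $[0,1]$. Agent $a$'s valuation is given by a continuous nondecreasing function $F_a$ with $F_a(0)=0$ and $F_a(1)=1$. The interval $[\ell,r]$ is worth $F_a(r)-F_a(\ell)$, and values add over disjoint intervals. An allocation has *envy* if some agent strictly prefers another agent's piece to their own.

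We use four classes of valuations, $\mathsf{Step}\subset\mathsf{Reg}\subset\mathsf{Pos}\subset\mathsf{All}$:

- $\mathsf{Step}$: the density is positive and piecewise constant, with finitely many pieces.
- $\mathsf{Reg}$: the density lies between two positive constants, which may depend on the valuation.
- $\mathsf{Pos}$: there is a density, and it is positive almost everywhere.
- $\mathsf{All}$: no restriction.

*Complexity classes.* The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. A set is $\Pi^1_1$ if it is defined by a universal quantifier over functions $\mathbb N\to\mathbb N$ followed by an arithmetical condition; its complement is then $\Sigma^1_1$. A $\Pi^1_1$-hard set does not reduce to the true sentences of first-order arithmetic. The classes $\exists\mathbb R$ and $\forall\mathbb R$ consist of the problems that reduce in polynomial time to the existential and universal theories of the real field, both of which are decidable.

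*Notation.* We write $\{t\}$ for the fractional part of $t$. Distances between distributions are in total variation. Random elements of a compact group follow its Haar probability measure. For standard facts about Borel and analytic sets, see Kechris [1995].

### 2.2 Slice with Random Draws

Slice has let-bindings, tuples, conditionals, and an operation $\mathsf{divide}$ that splits an interval at a given position. It has two queries:

- $\mathsf{eval}_a([\ell,r])$ returns $F_a(r)-F_a(\ell)$.
- $\mathsf{mark}_a(\ell,v)$ returns any $r\in[\ell,1]$ with $F_a(r)-F_a(\ell)=v$.

A run that requests an impossible mark or division is stuck and returns nothing.

All our programs are *linear*. Constants are rational, and the operations are addition, multiplication by a constant, comparison of numbers, and Boolean connectives. We add the expression $\mathsf{rand}$, which returns a fresh uniform number in $(0,1)$. There are no loops, so the draws of a program form a point $u\in(0,1)^k$.

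**Definition 2.1.** For a program $e$ and valuations $V$, let $\mathrm{fail}(e,V)$ be the measure of the set of draws for which some run returns an allocation with envy. For a class $\mathcal C$, let $\mathrm{err}_{\mathcal C}(e)$ be the supremum of $\mathrm{fail}(e,V)$ over valuations from $\mathcal C$.

This set of draws is measurable (Appendix A.4). The treatment of non-deterministic marks affects none of our lower bounds, since those programs use marks only inside Cut-Choose.

### 2.3 Toy Example: Checking a Product

Suppose that three stretches of $F_1$, suitably rescaled, are functions $f,g,h$. A protocol can draw $u$ and check that $g(f(u))=h(u)$. This takes three queries and no multiplication. Yet if the functions are linear with slopes $a,b,c$, the check says that $c=ab$.

The protocol cannot assume linearity, but it can spot-check $f(u)+f(v)=f(u+v)$. A function that usually passes this check agrees *exactly* with a linear function at most points.

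Now let the protocol divide the cake unfairly just when its checks pass. The valuations on which it usually fails then encode solutions of $c=ab$. Our lower bounds apply this idea to harder constraints.

## 3 From Testers to Protocols

**Definition 3.1.** A *tester* is a loop-free linear program with $\mathsf{rand}$ that accepts or rejects. Instead of querying agents, it calls finitely many *tables*, which are Borel functions $[0,1]\to\mathbb R$. It rejects if an argument falls outside $[0,1]$. A table is *storable* if it is absolutely continuous, has positive derivative almost everywhere, and takes values in $(-4,4)$.

Given a tester $T$ with tables $g_1,\dots,g_m$, let $e_T$ be the following two-agent protocol.

```
let (I, J) = divide(cake, 1/2) in
if eval_1(I) > 1/2 and eval_2(I) < 1/2 then
    if T accepts then alloc(J, I) else alloc(I, J)
else CutChoose
```

In Cut-Choose, agent 1 marks a halfway point, and one eval query determines which side agent 2 prefers. Inside $T$, each call $g_j(s)$ is implemented with one query, as

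$$8\left(\frac{4m}{3}\,\mathsf{eval}_1\!\left(\left[0,\frac{2j-1+s}{4m+2}\right]\right)-j+\frac12\right).\tag{1}$$

The protocol never gets stuck, and it always allocates the whole cake as two intervals. If $T$ makes at most $q\ge2$ calls per run, then $e_T$ makes at most $q+2$ queries per run.

**Lemma 3.2 (Storage).**

*(a) For any $V$, $\mathrm{fail}(e_T,V)$ is either $0$ or the probability that $T$ accepts the tables defined by (1).*

*(b) For any storable tables, there are valuations $V$ in $\mathsf{Pos}$ such that $\mathrm{fail}(e_T,V)$ is the probability that $T$ accepts those tables. If the tables are piecewise linear, $V$ can be taken in $\mathsf{Step}$.*

*Proof.* Cut-Choose never causes envy. In the other branch, there is envy exactly when $T$ accepts. This proves (a).

For (b), set
$$F_1\!\left(\frac{2j-1+s}{4m+2}\right)=\frac{3}{4m}\left(j-\frac12+\frac{g_j(s)}8\right).$$
This defines $F_1$ on $m$ disjoint closed intervals inside $(0,1/2)$. Their images are disjoint, correctly ordered, and inside $(0,3/4)$. Put $F_1(1/2)=3/4$ and $F_2(1/2)=1/4$, and complete both functions by linear interpolation. ∎

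We also need the linearity test of Blum, Luby, and Rubinfeld [1993] in the following form. A function is *multiadditive* if it is additive in each argument.

**Lemma 3.3 (Self-correction).** *Let $G$ be a compact metrizable abelian group, $H$ a Polish abelian group, $k\in\{1,2\}$, and $f:G^k\to H$ Borel. Suppose that for each $i$ the identity*
$$f(\dots,x_i+x_i',\dots)=f(\dots,x_i,\dots)+f(\dots,x_i',\dots)$$
*fails with probability at most $\eta$, where $3k2^k\eta<1$. Then $f$ agrees with a Borel multiadditive function outside a set of measure $3\eta$ if $k=1$, and $11\eta$ if $k=2$.*

The proof is in Appendix A.1.

## 4 Undecidability with Five Queries

### 4.1 Unit-Fraction Systems

A *unit-fraction system* has variables $a_i\in[0,1]$ and constraints of three kinds:

- a rational linear equation in at most three variables;
- a *gate* $a_k=a_j(1+a_i)/2$;
- a *unit constraint* $a_i\in\{1,\frac12,\frac13,\dots\}$.

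A gate together with the equation $2a_k=a_j+a_l$ expresses $a_l=a_ia_j$.

By the Davis-Putnam-Robinson-Matiyasevich theorem [Matiyasevich 1993], there is a fixed integer polynomial $P$ for which the following is $\Pi^0_1$-complete: given $N\ge1$, decide that $P(N,n_1,\dots,n_r)=0$ has no solution in positive integers.

Substitute $N=1/x_0$ and $n_i=1/x_i$, and clear denominators. After moving negative terms across and scaling, the equation reads $Q^+(x)=Q^-(x)$, where each side has nonnegative coefficients summing to at most $1$. Every monomial and partial sum lies in $[0,1]$, so each can be given its own variable.

We obtain a unit-fraction system that is solvable exactly when the Diophantine equation is. It depends on $N$ only through the constraint $x_0=1/N$.

### 4.2 Constructing the Tester

Add one more variable, $a_*$. The tester reads each $a_i$ as the value of a table at $0$. For each variable it also has a table $f_i$, intended to be $f_i(u)=a_iu$. For each unit constraint it has a table $h_i$, intended to be the sawtooth $h_i(u)=a_i\{u/a_i\}$.

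The tester draws $u,v$ and performs one check, chosen uniformly from all instances of the following.

- **(T1)** $0\le a_i\le1$. Also $a_i>0$, if $i=*$ or $a_i$ has a unit constraint. Also each linear equation.
- **(T2)** $f_i(u)+f_i(1-u)=a_i$. Also the same check for $h_i$.
- **(T3)** If $u\ge v$, then $f_i(u-v)=f_i(u)-f_i(v)$.
- **(T4)** If $h_i(u)\ge h_i(v)$, then $h_i(\{u-v\})=h_i(u)-h_i(v)$.
- **(T5)** For each gate, $f_j\big((u+f_i(u))/2\big)=f_k(u)$.
- **(T6)** With $t=f_*(u)$, we have $0\le t\le1$ and $h_i(\{v+t\})=h_i(v)+t$.

Each check makes at most three calls. Fractional parts of bounded quantities are computed with conditionals. Let $M$ be the number of checks.

The intended tables are not all increasing. The tester therefore reads each one as $2s-g(s)$, where $g$ is the table actually stored.

### 4.3 Soundness and Completeness

**Lemma 4.1.** *If the system is solvable, piecewise linear storable tables make the tester accept with probability arbitrarily close to $1$. Otherwise, it rejects any tables with probability at least $1/(40M)$.*

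*Proof.* Take a solution, a small $a_*>0$, and the intended tables. Checks (T1)–(T5) pass almost surely, and (T6) fails with probability at most $a_*/a_i$.

Make each $h_i$ continuous by letting it descend linearly over the last $\delta$ fraction of each tooth. Every argument of $h_i$ is uniformly distributed, so this costs at most $3\delta$. All tables are now continuous and piecewise linear, with values in $[0,1]$ and slopes at most $1$. The corresponding functions $g$ are therefore storable. Let $a_*$ and $\delta$ tend to $0$.

For the second claim, suppose that every check fails with probability at most $\eta=1/40$. We show that the $a_i$ solve the system. The checks (T1) are deterministic, so they hold. Identify $[0,1)$ with the group $\mathbb R/\mathbb Z$.

*The tables $f_i$ are linear.* Drop the index and let $f^\circ(u)=f(u)-au$. If $u\ge v$, then (T3) gives
$$f^\circ(\{u-v\})=f^\circ(u)-f^\circ(v).$$
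If $u<v$, then (T2) at $v-u$ and (T3) at $(v,u)$ give $f(\{u-v\})=a+f(u)-f(v)$, which yields the same identity. So the identity fails with probability at most $3\eta$.

By Lemma 3.3, $f^\circ$ agrees with a Borel homomorphism $\mathbb R/\mathbb Z\to\mathbb R$ outside measure $9\eta$. Borel homomorphisms of Polish groups are continuous, so this one is zero. Hence $f_i(u)=a_iu$ outside measure $9\eta$.

*The gates hold.* The random variable $(1+a_i)u/2$ has density at most $2$. So with probability at least $1-(1+9+18+9)\eta>0$, check (T5) passes and all three calls return their intended values. Thus $a_k=a_j(1+a_i)/2$.

*The unit constraints hold.* Using (T4) at $(u,v)$ or $(v,u)$, and (T2) at $\{v-u\}$, we get
$$h(\{u-v\})\equiv h(u)-h(v)\pmod a$$
except with probability $3\eta$. The continuous homomorphisms $\mathbb R/\mathbb Z\to\mathbb R/a\mathbb Z$ are the maps $u\mapsto nau$ with $n\in\mathbb Z$. By Lemma 3.3, there is an integer $n$ with $h(u)\equiv nau\pmod a$ outside measure $9\eta$.

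In (T6), both $v$ and $\{v+t\}$ are uniform. So with probability at least $1-28\eta>0$, we have
$$(na-1)\,a_*u\in a\mathbb Z.$$
Since $a_*>0$, this holds for only countably many $u$ unless $na=1$. Hence $a=1/n$. ∎

**Theorem 4.2 (Undecidability).** *The following problems are $\Pi^0_1$-hard for two-agent protocols.*

*(a) Deciding whether $\mathrm{err}_{\mathcal C}(e)\le p$, for any fixed class $\mathcal C\supseteq\mathsf{Step}$ and rational $p\in(0,1)$, even if $e$ makes at most five queries per run.*

*(b) Distinguishing $\mathrm{err}_{\mathsf{All}}(e)\le\varepsilon$ from $\mathrm{err}_{\mathsf{Step}}(e)=1$, for any fixed $\varepsilon\in(0,1/2)$, even if $e$ makes $O(\log(1/\varepsilon))$ queries per run.*

*Proof.* Use the systems of Section 4.1. The number $s=1-1/(40M)$ does not depend on $N$. By Lemmas 3.2 and 4.1, $\mathrm{err}_{\mathsf{Step}}(e_T)=1$ if the system is solvable, and $\mathrm{err}_{\mathsf{All}}(e_T)\le s$ otherwise.

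This proves (a) when $p\ge s$. When $p<s$, run $T$ with probability $p/s$ and otherwise reject. For (b), repeat $T$ independently $O(\log(1/\varepsilon))$ times, and accept if all repetitions accept. ∎

A protocol is *envy-free in expectation* if no agent has a higher expected value for another agent's piece than for their own. The protocol $e_T$ has this property on $V$ exactly when $\mathrm{fail}(e_T,V)\le1/2$. Theorem 4.2 therefore gives the following.

**Corollary 4.3.** *Envy-freeness in expectation is undecidable over any class containing $\mathsf{Step}$. Moreover, fix $\varepsilon>0$ and any sound, effectively axiomatized proof system. Then there is a protocol with $\mathrm{err}_{\mathsf{All}}(e)\le\varepsilon$ for which the system cannot prove even $\mathrm{err}_{\mathsf{Step}}(e)<1$.*

## 5 Unrestricted Valuations

So far, a valuation has encoded finitely many integers. With unbounded densities it can encode an infinite object, and finitely many random queries can check the whole object. We reduce from the following problem.

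**Theorem (Harel [1986]).** *Given finitely many tiles, horizontal and vertical adjacency rules, and a distinguished tile $0$, it is $\Sigma^1_1$-complete to decide whether $\mathbb N^2$ has a tiling that uses tile $0$ infinitely often in its bottom row.*

We call such a tiling *recurring*.

### 5.1 Storing Functions of Several Variables

A *general tester* calls *oracles*, which are arbitrary Borel functions $[0,1]^k\to[0,1]$. Its *value* is the supremum of its acceptance probability over all oracles.

To turn a general tester $T$ into a tester $T'$, consider the expression
$$g_{k+2}\big(g_{k+1}(s)-s\big),\qquad\text{where } s=\sum_{i=1}^k\big(g_i(x_i)-x_i\big).\tag{2}$$
Replace each oracle by $2A_1+A_2$, where $A_1$ and $A_2$ are copies of (2) with their own tables. Reject if the result is outside $[0,1]$.

**Lemma 5.1 (Simulation).** *On any tables, $T'$ accepts with probability at most the value of $T$. On storable tables, its acceptance probability can be made arbitrarily close to that value.*

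The proof is in Appendix A.2. The lemma already shows that piecewise uniform valuations do not suffice for checking randomized protocols.

**Corollary 5.2.** *There is a two-agent protocol $e$ with $\mathrm{err}_{\mathsf{Pos}}(e)=1$ that is envy-free with probability one whenever the densities are bounded.*

*Proof.* Let $T$ draw $u,v$ and check that $O_1(O_3(u,v))=u$ and $O_2(O_3(u,v))=v$. Its value is $1$, because there is a Borel injection $[0,1]^2\to[0,1]$. Take $e=e_{T'}$.

Bounded densities give Lipschitz tables. The accepted pairs $(u,v)$ then lie in a Lipschitz image of a subset of $[0,1]$, which has area zero. ∎

### 5.2 Testing a Group

Section 4 used the circle group, whose addition the program can compute. We now need a larger group, and its addition must be supplied by an oracle.

Take unary oracles $D,E$ and a binary oracle $\oplus$. A *random name* is $D(u)$ for a fresh draw $u$. Let $\mu$ be its distribution. With independent random names $x,y,z$ and a fresh draw $u$, the checks are:

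- **(G1)** $x\oplus D(u)=D(\{u+E(x)\})$.
- **(G2)** $x\oplus y=y\oplus x$.
- **(G3)** $x\oplus(x\oplus y)=y$ and $y\oplus(x\oplus y)=x$.
- **(G4)** $x\oplus(y\oplus z)=y\oplus(x\oplus z)$.

The important check is (G1). Without it, $\oplus$ could return points in a $\mu$-null set, where other oracles may behave differently than they do on random names. Since $\{u+E(x)\}$ is uniform whatever $E$ is, (G1) certifies that $y\mapsto x\oplus y$ nearly preserves $\mu$.

A *Boolean group* is a group satisfying $g+g=0$ for all $g$.

**Lemma 5.3 (Group test).** *Let $\varepsilon>0$ be below a suitable absolute constant, and suppose that each of (G1)–(G4) fails with probability at most $\varepsilon^2$. Then there are a compact metrizable Boolean group $K$, a Borel set $\Omega\subseteq[0,1]$ with $\mu(\Omega)=1-O(\varepsilon)$, and a Borel injection $\pi:\Omega\to K$ such that:*

1. *For a random name $x$ conditioned on $\Omega$, the distribution of $\pi(x)$ is within $O(\varepsilon)$ of Haar measure.*
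2. *With probability $1-O(\varepsilon)$, the names $x$, $y$, $x\oplus y$ lie in $\Omega$ and $\pi(x\oplus y)=\pi(x)+\pi(y)$.*

*The implied constants are absolute.*

The proof is in Appendix A.3.

### 5.3 Encoding Tilings

A *model* of a tiling instance is a compact metrizable Boolean group $K$ with the following Borel operations:

- a constant $\rho$, and a constant $t_c$ for each tile $c$;
- additive maps $S_1,S_2,R:K\to K$ and $\omega:K\to\mathbb F_2$;
- multiadditive maps $(a,b)\mapsto ab$ and $B$ from $K^2$ to $K$.

Write $\iota=\sum_ct_c$. The operations must satisfy these axioms for all $a,b\in K$ and $i\in\{1,2\}$.

- **(A1)** $S_1S_2a=S_2S_1a$, $\;S_i(ab)=(S_ia)(S_ib)$, and $\omega(ab)=\omega(a)\omega(b)$.
- **(A2)** $S_i\iota=\iota$, $\;S_1\rho=\rho$, and $\omega(\iota)=\omega(\rho)=1$.
- **(A3)** $t_c\,(S_it_d)=0$ whenever tile $d$ may not follow tile $c$ in direction $i$.
- **(A4)** $S_1Ra=a$ and $\omega(Ra)=0$.
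- **(A5)** $B(a,b)=\big(\rho\,(\iota+t_0)\big)\big(ab+S_1B(S_1a,S_1b)\big)$.

The first three axioms describe a tiling. The last two enforce recurrence, using the fact that a Borel bilinear form $K^2\to\mathbb F_2$ has finite rank.

**Lemma 5.4.** *An instance has a model if and only if it has a recurring tiling. In that case it has a model with $K=\mathbb F_2^{\mathbb N^2}$.*

*Proof.* Given a recurring tiling, let $K=\mathbb F_2^{\mathbb N^2}$ with the pointwise product. Put
$$(S_1a)(i,j)=a(i+1,j),\qquad(S_2a)(i,j)=a(i,j+1),\qquad\omega(a)=a(0,0).$$
Let $R$ insert a zero column at the left. Let $t_c$ be the indicator of tile $c$, and $\rho$ the indicator of the bottom row.

Let $\ell_n\ge0$ be least such that tile $0$ occurs at $(n+\ell_n,0)$. Define $B(a,b)$ to vanish off the bottom row, and set
$$B(a,b)(n,0)=\sum_{0\le l<\ell_n}a(n+2l,0)\,b(n+2l,0).$$
Axioms (A1)–(A4) are immediate. Axiom (A5) holds because $\ell_n=0$ when tile $0$ is at $(n,0)$, and $\ell_n=\ell_{n+1}+1$ otherwise.

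Conversely, given a model, define $\hat a(i,j)=\omega(S_1^iS_2^ja)$. By (A1), the map $a\mapsto\hat a$ preserves sums and products, and it turns $S_1,S_2$ into shifts. By (A2), $\hat\iota=1$ everywhere, so every cell has a tile $c$ with $\hat t_c=1$ there. Choose one in each cell, preferring tile $0$. By (A3), this is a tiling.

Suppose it is not recurring, so that $\hat t_0(i,0)=0$ for all $i\ge n$. Let $\beta_i(a,b)=\omega(S_1^iB(a,b))$. For $i\ge n$, axioms (A2) and (A5) give
$$\beta_i(a,b)=\hat a(i,0)\hat b(i,0)+\beta_{i+1}(S_1a,S_1b).$$
Iterating, for every $m$,
$$\beta_n(a,b)=\sum_{0\le l<m}\hat a(n+2l,0)\,\hat b(n+2l,0)+\beta_{n+m}(S_1^ma,S_1^mb).$$

Let $d_j=R^j(\iota+R\iota)$. By (A2) and (A4), $\hat d_j(i,0)=1$ exactly when $i=j$, and $S_1^md_j=0$ for $m>j$. Hence $\beta_n(d_{n+2l},d_{n+2l'})=1$ exactly when $l=l'$. So the homomorphism $a\mapsto\beta_n(a,\cdot)$ has infinite image.

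On the other hand, distinct characters $(-1)^{\beta_n(a,\cdot)}$ are orthogonal in the separable space $L^2(K)$, so the image is countable. The kernel is the Borel subgroup $\{a:\mathbb E_b(-1)^{\beta_n(a,b)}=1\}$. Its countably many cosets have equal measures summing to $1$, so there are finitely many. This is a contradiction. ∎

### 5.4 Testing a Model

For each $K$-valued operation $f$ of arity $k\in\{0,1,2\}$, the tester has an oracle $O_f(x_1,\dots,x_k,r)$, intended to return the *masked* value $f(x)+r$. It also has an oracle $E_f(x)$. For $\omega$ it has an oracle $O_\omega$, rounded to a bit.

The tester evaluates a term $s$ as a pair of names $(q,r)$, intended to satisfy $q=s+r$. Each occurrence of a subterm uses fresh draws.

- For a variable with name $x$, draw a random name $r$ and return $(x\oplus r,r)$.
- For $s_1+s_2$, return $(q_1\oplus q_2,\;r_1\oplus r_2)$.
- For $f(s_1,\dots,s_k)$, draw a random name $r$ and start from $q=r$. For each of the $2^k$ ways to choose $w_i$ as $q_i$ or $r_i$, replace $q$ by $O_f(w_1,\dots,w_k,q)$. Return $(q,r)$.

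It checks $s=0$ by comparing $q$ with $r$, and it treats $s=s'$ as $s+s'=0$. It reads $\omega(s)$ as $O_\omega(q)+O_\omega(r)$ modulo $2$.

The full tester performs (G1)–(G4) and all of the following checks, each on fresh random names. It accepts if all of them pass.

- **(F1)** $O_f(x,D(u))=D(\{u+E_f(x)\})$.
- **(F2)** $O_f(x,r)\oplus O_f(x,r')=r\oplus r'$.
- **(F3)** For each argument $i$,
$$O_f(\dots,x_i\oplus x_i',\dots,r\oplus r')=O_f(\dots,x_i,\dots,r)\oplus O_f(\dots,x_i',\dots,r').$$
Also $O_\omega(x\oplus y)=O_\omega(x)+O_\omega(y)$ modulo $2$.
- **(F4)** Each axiom, with random names for its variables.

**Lemma 5.5.** *There is an absolute constant $c>0$ such that the following holds for every instance with $M$ tiles. If there is a recurring tiling, the tester has value $1$. Otherwise its value is at most $1-c^2/M^2$.*

*Proof.* Suppose there is a recurring tiling, and take the model on $K=\mathbb F_2^{\mathbb N^2}$. Number its coordinates $1,2,\dots$, and name its elements by a Borel injection into $[0,1]$. Give $\oplus$, $O_f$, and $O_\omega$ their intended meanings.

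Choose widely spaced positions $n_1<n_2<\cdots$. Let $D(u)$ be the element whose $j$th coordinate is the $n_j$th binary digit of $u$. Put
$$E(a)=\sum_ja_j2^{-n_j},\qquad E_f(x)=E(f(x)).$$
Every check except (G1) and (F1) always passes.

Suppose that for each $j$, the number $u$ has a zero digit strictly between positions $n_j$ and $n_{j+1}$. When $E(a)$ is added to $u$, that zero stops any carry from reaching position $n_j$. Hence $D(\{u+E(a)\})=D(u)+a$ for all $a$, and (G1) and (F1) pass. The remaining $u$ have measure at most $\sum_j2^{-(n_{j+1}-n_j-1)}$, which can be made arbitrarily small. So the value is $1$.

Now suppose that every check fails with probability at most $\varepsilon^2$, where $\varepsilon=c/M$. We construct a model, which suffices by Lemma 5.4.

*The group.* Apply Lemma 5.3, and identify $\Omega$ with the Borel set $\pi(\Omega)\subseteq K$. View $\oplus$, $O_f$, and $O_\omega$ as functions on powers of $K$, setting them to $0$ when an argument or a returned name is outside $\Omega$. Replacing a random name by a random element of $K$ changes probabilities by $O(\varepsilon)$. With probability $1-O(\varepsilon)$, we have $x\oplus y=x+y$.

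*The operations.* By (F1), two calls to $O_f$ with independent masks return a pair whose distribution is within $2\varepsilon^2$ of $\mu\times\mu$. So each $\oplus$ in (F2) and (F3) can be replaced by $+$ at a cost of $O(\varepsilon)$.

Check (F2) now says that $O_f(x,r)+r=O_f(x,r')+r'$ with probability $1-O(\varepsilon)$. Fixing a suitable $r'$ gives a Borel function $f_0$ such that $O_f(x,r)=f_0(x)+r$ with probability $1-O(\varepsilon)$. If $k=0$, take the constant $f=f_0$. Otherwise, (F3) and Lemma 3.3 correct $f_0$ to a Borel multiadditive $f$. In either case,
$$O_f(x,r)=f(x)+r\quad\text{with probability }1-O(\varepsilon).$$
Lemma 3.3 likewise corrects $O_\omega$ to a Borel additive $\omega$.

*The axioms.* Imagine running (F4) with the exact operations and random elements of $K$. Fix the values of the variables. By induction, each subterm $s$ evaluates to $(s+r,r)$ with $r$ uniform, and disjoint subterms have independent masks. When the variables are also uniform, every call therefore has a uniformly distributed tuple of arguments.

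An axiom needs $O(M)$ calls, so the actual run agrees with this ideal run except with probability $O(M\varepsilon)$. Each axiom thus holds for all but an $O(c)$ fraction of the values of its variables.

The difference between the two sides of an axiom is constant, or multiadditive in one or two variables. A proper Borel subgroup has measure at most $1/2$. So such a function either vanishes identically or is nonzero with probability at least $1/4$. For small enough $c$, all the axioms hold everywhere. ∎

**Theorem 5.6 (Exact complexity).** *For every fixed $\varepsilon\in(0,1)$, it is $\Pi^1_1$-hard to distinguish $\mathrm{err}_{\mathsf{All}}(e)\le\varepsilon$ from $\mathrm{err}_{\mathsf{Pos}}(e)=1$, even for two agents. For every rational $p\in(0,1)$, deciding whether $\mathrm{err}_{\mathsf{All}}(e)\le p$ is $\Pi^1_1$-complete.*

*Proof.* Repeat the tester of Lemma 5.5 at least $(M^2/c^2)\ln(1/\varepsilon)$ times, accepting if all repetitions accept. The resulting general tester $T$ has value $1$ if there is a recurring tiling, and value at most $\varepsilon$ otherwise.

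By Lemmas 5.1 and 3.2, the protocol $e_{T'}$ has $\mathrm{err}_{\mathsf{Pos}}=1$ in the first case and $\mathrm{err}_{\mathsf{All}}\le\varepsilon$ in the second. Harel's theorem gives hardness. Membership in $\Pi^1_1$ is proved in Appendix A.4. ∎

Unlike in Theorem 4.2, the number of queries here grows with the instance.

## 6 Verifying Envy-Freeness with Probability One

We now show that the condition $p>0$ in Theorem 4.2 is necessary for valuations in $\mathsf{Reg}$. For these valuations, $F_a$ and $F_a^{-1}$ are Lipschitz. Extend both by the identity outside $[0,1]$.

### 6.1 Constructing the Constraints

Fix the outcome ($<$, $=$, or $>$) of every comparison in a program. This determines a path, along which each computed number is an affine function of the draws and the query answers. Its coefficients have polynomial bit length.

Record each use of a valuation as a *probe* $(x_i,y_i)$ of some agent $a_i$, intended to satisfy $y_i=F_{a_i}(x_i)$. An eval query makes two probes whose $x$-coordinates are given. A mark query makes a probe at its left endpoint, and then one whose $y$-coordinate is given. We also probe every agent at $0$, at $1$, and at the endpoints of the output.

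A *pattern* is a system of linear constraints on $(u,x,y)$ consisting of:

1. the chosen comparison outcomes, and the equations for the given coordinates of the probes;
2. the side conditions of $\mathsf{mark}$ and $\mathsf{divide}$, the bounds $0<u_j<1$ and $0\le x_i\le1$, and the values $0$ and $1$ at the two ends of the cake;
3. for each two probes of the same agent, a choice of one common sign for $x_i-x_j$ and $y_i-y_j$;
4. one strict inequality saying that some agent envies another.

Each weak inequality is resolved into either an equation or a strict inequality. A draw $u$ *realizes* the pattern under $V$ if the pattern has a solution $(u,x,y)$ with $y_i=F_{a_i}(x_i)$ for all $i$. For valuations in $\mathsf{Reg}$, a draw causes envy exactly when it realizes one of the finitely many patterns.

Any solution of a pattern can be realized by interpolation. So envy-freeness on *every* run reduces to linear arithmetic. The same holds for unrestricted valuations, if item 3 also allows $y_i=y_j$ when $x_i\ne x_j$. This is essentially the result of Bertram, Lai, and Hsu [2024]. To detect positive probability, we add derivatives.

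**Definition 6.1.** A *tangent solution* of a pattern consists of a point $u_0$, affine functions $x_i(u)$ and $y_i(u)$, and numbers $\lambda_i>0$. The equations of the pattern must hold for all $u$, its strict inequalities must hold at $u_0$, and $\nabla y_i=\lambda_i\nabla x_i$ for every $i$.

### 6.2 Soundness and Completeness

**Lemma 6.2.** *If a pattern is realized with positive probability under valuations in $\mathsf{Reg}$, it has a tangent solution. If it has a tangent solution, it is realized with positive probability under some valuations in $\mathsf{Step}$.*

*Proof.* Let $U$ be the set of draws realizing the pattern, and suppose it has positive measure. Each probe is computed from $u$ by composing affine maps with the functions $F_a^{\pm1}$. So $x_i$ and $y_i$ are Lipschitz functions on $\mathbb R^k$.

By the theorems of Rademacher and Lebesgue, there is a density point $u_0\in U$ at which they are all differentiable. Replace each by its tangent affine function at $u_0$. The strict inequalities still hold at $u_0$. A function that vanishes on $U$ and is differentiable at $u_0$ has zero gradient there, so the equations now hold identically.

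The difference quotients of $F_{a_i}$ lie between two positive constants. Hence, in every direction, the derivatives of $x_i$ and $y_i$ have the same sign. Two linear forms with the same sign everywhere are positive multiples of each other, which gives $\lambda_i$.

Conversely, take a tangent solution and fix an agent $a$. Probes that the pattern identifies are identical affine functions, so keep one from each group. The remaining points $(x_i(u_0),y_i(u_0))$ increase strictly in both coordinates, from $(0,0)$ to $(1,1)$.

Choose a strictly increasing piecewise linear $F_a$ through these points, with slope $\lambda_i$ near each interior point. Then $y_i(u)=F_a(x_i(u))$ for all $u$ near $u_0$. Doing this for every agent, a neighborhood of $u_0$ realizes the pattern. ∎

**Theorem 6.3 (Probability one).** *For any number of agents, $\mathrm{err}_{\mathsf{Reg}}(e)=0$ if and only if $\mathrm{err}_{\mathsf{Step}}(e)=0$. Deciding this property is $\forall\mathbb R$-complete, and hardness holds for two agents.*

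*Proof.* The equivalence follows from Lemma 6.2. The property fails exactly when some pattern has a tangent solution. Both can be guessed, and then checked with polynomially many real arithmetic operations. The complement is therefore in $\exists\mathbb R$ [Erickson et al. 2020].

For hardness, consider systems of constraints $\lambda_i=1$, $\lambda_i+\lambda_j=\lambda_k$, and $\lambda_i\lambda_j=\lambda_k$ over the positive reals. Their solvability is $\exists\mathbb R$-hard (compare Shor [1991]). To see this, start from quadratic equations and write each variable as a difference of two positive ones. Move negative terms across, add $1$ to both sides, and name all intermediate results.

Our tester has a table $f_i$ for each variable. It draws $u,w$ and accepts if all of the following hold.

- For every $j$: $\;f_j(u)+f_j(w)=f_j(u+w)$.
- For $\lambda_i=1$: $\;f_i(u)=u$.
- For $\lambda_i+\lambda_j=\lambda_k$: $\;f_i(u)+f_j(u)=f_k(u)$.
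- For $\lambda_i\lambda_j=\lambda_k$, with $s=f_i(u)$: $\;f_j(s)+f_j(w)=f_j(s+w)$ and $f_j(s)=f_k(u)$.

Given a solution, choose piecewise linear storable tables with $f_i(t)=\lambda_it$ near $0$. All sufficiently small draws are accepted.

Conversely, suppose that tables from a valuation in $\mathsf{Reg}$ are accepted with positive probability. These tables are increasing and bi-Lipschitz, so each argument $u,w,u+w,s,s+w$ has an absolutely continuous distribution. The accepted set therefore has a density point at which all the tables are differentiable at these arguments, with positive derivatives.

Differentiate the checks there in $u$ and in $w$. The additivity checks give $f_j'(u)=f_j'(w)=f_j'(s)$. The remaining checks then say that $\lambda_i=f_i'(u)$ is a solution. Lemma 3.2 completes the reduction. ∎

## 7 Related Work

*Verified fair division.* The closest work is Slice [Bertram, Levinson, and Hsu 2023] and its decision procedure [Bertram, Lai, and Hsu 2024], which builds on an observation of Kurokawa et al. [2013]. Lester [2024] checks protocols using bounded integer arithmetic. These works do not treat random draws.

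*Probabilistic programs.* Known hardness results for probabilistic programs rely on loops [Kaminski and Katoen 2014]. This includes the $\Pi^1_1$-completeness of positive almost-sure termination with non-determinism [Majumdar and Sathiyanarayana 2024]. For loop-free linear programs with uniform draws and non-deterministic choices, the value can be approximated [Chistikov et al. 2015]. Our lower bounds show that one unknown monotone function makes approximation impossible.

*Arithmetic with uninterpreted symbols.* Linear arithmetic with quantifiers and an uninterpreted predicate is undecidable, and its satisfiability problem is $\Sigma^1_1$-hard [Halpern 1991; Horbach et al. 2017]. Those encodings require constraints to hold at every point. Ours must survive when a fixed fraction of the checks fail, however long the encoded computation is.

*Probabilistically checkable proofs.* Our testers are probabilistically checkable proofs with real draws and real answers. Lemma 3.3 uses the plurality argument of Blum et al. [1993] and Coppersmith [Ben-Or et al. 2008]. Proof systems with finitely many real entries are known for decidable classes [Baartse and Meer 2015; Stade 2026], and gap undecidability is known for entangled provers [Ji et al. 2020]. Hatami and Norine [2011] used reciprocals of integers to place Hilbert's tenth problem in a bounded domain.

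*Superpositions and approximate groups.* Lemma 5.1 is a measure-theoretic relative of the superposition theorems of Bary [1930] and Kolmogorov [1957]. Recovering a group from a generically defined operation goes back to Weil's group chunk theorem. Gowers and Long [2020] discuss finite versions, including Levi's result on operations that are almost always associative. In our setting the measure is also supplied by an oracle, and check (G1) makes its invariance testable.

## 8 Conclusion and Future Directions

For densities bounded above and away from zero, sound and complete verification of linear Slice programs extends to envy-freeness with probability one, but to no rational error bound in $(0,1)$. For unrestricted valuations, verifying such a bound is $\Pi^1_1$-complete. Two directions remain open.

*Probability one for unrestricted valuations.* We do not know whether $\mathrm{err}_{\mathsf{All}}(e)=0$ is decidable. Corollary 5.2 shows that it differs from the property decided in Section 6.

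*Restricted languages.* Our hard protocols evaluate intervals at computed positions and compare the answers exactly. Finitely many fair coins would not suffice, since all their outcomes can be unrolled into one system of linear constraints. It would be useful to find a fragment that admits real draws, expresses the known randomized protocols, and has computable error bounds.

## A Omitted Proofs

### A.1 Self-Correction (Lemma 3.3)

For $x,r\in G^k$, define
$$\Delta(x;r)=\sum_{w\in\{0,1\}^k}(-1)^{k-|w|}f(r_1+w_1x_1,\dots,r_k+w_kx_k).$$
Fix $x$, choose $r$ at random, and resample one coordinate $r_i$ as $r_i'$. For each setting of the other $w_j$, the other arguments of $f$ are uniform and independent. Suppressing them, we have
$$f(r_i+x_i)+f(r_i')=f(r_i+r_i'+x_i)=f(r_i)+f(r_i'+x_i)$$
except with probability $2\eta$. So resampling $r_i$ changes $\Delta$ with probability at most $2^k\eta$.

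Two independent copies of $\Delta(x;r)$ therefore agree with probability at least $1-k2^k\eta>2/3$. Hence a unique value $g(x)$ is taken with at least this probability. The graph of $g$ is Borel by Fubini's theorem, so $g$ is Borel.

Displaying only the $i$th coordinates, we have the identity
$$\Delta(x_i+x_i';r_i)=\Delta(x_i;r_i+x_i')+\Delta(x_i';r_i).$$
Each term equals the corresponding value of $g$ with probability greater than $2/3$. For some $r$ all three do, so $g$ is multiadditive.

Finally, for random $x$ and $r$, we can reduce $\Delta(x;r)$ to $f(x)$ by $2^k-1$ applications of additivity at random points. So $f\ne g$ with probability at most $(k2^k+2^k-1)\eta$. ∎

### A.2 Simulation (Lemma 5.1)

Any tables define Borel oracles through (2), if we assign the value $0$ wherever the simulation rejects. This proves the first claim.

For the second, fix oracles for $T$, and let $O$ be one of them, of arity $k$. Let $\sigma(X)$ be the expected number of calls to $O$ with argument in $X$. This is a finite measure. It suffices to reproduce $O$ outside a set of arbitrarily small $\sigma$-measure.

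Let $W$ be the compact null set of numbers $\sum_{j\ge1}b_j4^{-j}$ with $b_j\in\{0,1\}$. Splitting each base-4 digit into two bits gives $O=2A_1+A_2$, with Borel maps $A_1,A_2$ into $W$. So it suffices to reproduce a Borel map $A:[0,1]^k\to W$ by (2).

*Ramps.* Let $C\subset[0,1]$ be compact and nowhere dense, and let $I_1,I_2,\dots$ be the components of its complement in $[0,1]$. Define
$$\theta^C_j(t)=|I_j\cap[0,t]|\,/\,|I_j|.$$
On $C$, these functions take only the values $0$ and $1$, and together they separate points. Any combination of all of them with positive summable coefficients is absolutely continuous and strictly increasing.

*Merging the arguments.* Choose a countable dense set containing no atom of any marginal of $\sigma$. Removing small open neighborhoods of its points leaves a compact nowhere dense $C$ such that $C^k$ carries nearly all of $\sigma$. By Lusin's theorem, $A$ is continuous on a compact $Z\subseteq C^k$ that also carries nearly all of $\sigma$. Put
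$$\varphi_i=\sum_{j\ge1}3^{-(kj+i)}\theta^C_j,\qquad\Phi(x)=\sum_{i=1}^k\varphi_i(x_i)\in[0,1].$$
For $x\in C^k$, the ternary digits of $\Phi(x)$ list all the values $\theta_j^C(x_i)$. So $\Phi$ is continuous and injective on $Z$. Hence $A=\psi\circ\Phi$ on $Z$, for a continuous $\psi:\Phi(Z)\to W$.

*Making the result Lipschitz.* Each $\theta^W_j\circ\psi$ is a continuous $\{0,1\}$-valued function on a compact set. It is therefore $L_j$-Lipschitz for some $L_j\ge1$. Put
$$\gamma=\sum_{j\ge1}2^{-j-1}L_j^{-1}\theta^W_j.$$
Then $\gamma\circ\psi$ is $\frac12$-Lipschitz, and it extends to a $\frac12$-Lipschitz map $\Lambda:[0,1]\to[0,\frac12]$.

Let $\alpha=\gamma^{-1}$ on $[0,\gamma(1)]$, continued with slope $1$ on the rest of $[0,1]$. The map $\alpha$ is affine and increasing on $\gamma(I_j)$ for each component $I_j$ of the complement of $W$. The intervals $\gamma(I_j)$ have total length $\gamma(1)$. The intervals $I_j$ have total length $1$, because $W$ is null. So $\alpha$ is absolutely continuous, with positive derivative almost everywhere.

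Take $g_i=\mathrm{id}+\varphi_i$ for $i\le k$, $g_{k+1}=\mathrm{id}+\Lambda$, and $g_{k+2}=\alpha$. These tables are storable. On $Z$, expression (2) equals $\alpha(\gamma(\psi(\Phi(x))))=A(x)$. ∎

### A.3 The Group Test (Lemma 5.3)

We use the following theorem of Mackey [1957, Theorem 7.1]. *Suppose a group is an analytic Borel space, its operations are Borel, and it carries a nonzero $\sigma$-finite translation-invariant measure. Then its Borel structure comes from a second countable, locally compact group topology.* If the measure is finite, the group is compact.

Let $\Omega$ be the set of $a$ such that each of (G1)–(G4), with $x=a$, fails with probability at most $\varepsilon$. By Markov's inequality, $\mu(\Omega)\ge1-4\varepsilon$. Write $\tau_a(y)=a\oplus y$. Below, "most" means all but an $O(\varepsilon)$ fraction under $\mu$.

*Step 1: near-translations.* Define the *defect* of a Borel map $\varphi$ to be the larger of two numbers: the distance between $\mu$ and its image under $\varphi$, and $\Pr[\varphi(y\oplus z)\ne y\oplus\varphi(z)]$.

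For $a\in\Omega$, the map $\tau_a$ has defect at most $\varepsilon$, by (G1) and (G4). A union bound gives
$$\mathrm{def}(\varphi\psi)\le\mathrm{def}(\varphi)+2\,\mathrm{def}(\psi).$$
Call a composition of at most six maps $\tau_a$, with $a\in\Omega$, a *near-translation*. Its defect is $O(\varepsilon)$.

For a near-translation $\varphi$, the defect bound and (G2) show that for most $(y,z)$,
$$y\oplus\varphi(z)=\varphi(y\oplus z)=\varphi(z\oplus y)=z\oplus\varphi(y)=\varphi(y)\oplus z.$$
Applying $\tau_y$ and using (G3), we get
$$\varphi(z)=y\oplus(\varphi(y)\oplus z)\quad\text{for most }(y,z).\tag{3}$$

*Step 2: the group.* Let $d(\varphi,\psi)=\mu\{\varphi\ne\psi\}$. If (3) holds at $(y,z)$ for both $\varphi$ and $\psi$, then $\varphi(y)=\psi(y)$ implies $\varphi(z)=\psi(z)$. Hence $d(1-d)=O(\varepsilon)$. So the distance between two near-translations is either $O(\varepsilon)$ or $1-O(\varepsilon)$.

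It follows that $d<1/2$ is an equivalence relation $\sim$ on near-translations. It respects composition whenever the compositions are near-translations, since
$$d(\varphi\psi,\varphi'\psi')\le d(\varphi,\varphi')+d(\psi,\psi')+\mathrm{def}(\psi).$$
By (3) and Markov's inequality, for most $y$ we have
$$y,\varphi(y)\in\Omega\quad\text{and}\quad\varphi\sim\tau_y\tau_{\varphi(y)}.\tag{4}$$
Thus every class has a representative of length two. The classes form a monoid $K$ under composition; associativity involves only words of length six. Put $\pi(a)=[\tau_a]$.

By (G3), $\pi(a)^2=1$. By (G4), $\pi(a)$ commutes with $\pi(y)$ for most $y$. For a fixed $\varphi$, it therefore commutes with both $\pi(y)$ and $\pi(\varphi(y))$ for most $y$, and hence with $[\varphi]$ by (4). So $K$ is a Boolean group. In additive notation, (4) becomes
$$\pi(\varphi(y))=\pi(y)+[\varphi]\quad\text{for most }y.\tag{5}$$
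Taking $\varphi=\tau_x$ proves item 2 of the lemma.

If $\pi(a)=\pi(a')$, then for most $y$ we have
$$a=y\oplus(a\oplus y)=y\oplus(a'\oplus y)=a'.$$
So $\pi$ is injective.

*Step 3: the Borel structure.* By Fubini's theorem, the distance between two near-translations is a Borel function of their letters. So an equation between sums of at most six elements $\pi(a_i)$ defines a Borel set of tuples.

For $g\in K$, let
$$\Gamma_g=\{(a,b)\in\Omega^2:\pi(a)+\pi(b)=g\}.$$
This is the graph of a partial function, whose domain has positive measure by (5). Let $m_g$ be the lift of $\mu$ to this graph. The graphs are disjoint, so the measures $m_g$ are distinct.

The map $(a,b)\mapsto m_{\pi(a)+\pi(b)}$ is Borel, by Fubini's theorem and the fact that injective Borel images of Borel sets are Borel. Identifying $g$ with $m_g$ thus makes $K$ an analytic subset of the standard Borel space of finite measures on $[0,1]^2$.

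The graphs of $\pi$ and of addition are Borel images of Borel sets, so they are analytic. By Lusin's separation theorem, both maps are Borel. Inversion is the identity.

*Step 4: the invariant measure.* Let $\mu'$ be the distribution of $\pi(x)$, for $x$ conditioned on $\Omega$. By (5) and the defect bound, every translate of $\mu'$ is within $\eta=O(\varepsilon)$ of $\mu'$. So any two translates are within $\eta$ of each other.

Convolution with $\mu'$ therefore contracts total variation distance between probability measures by the factor $\eta<1$. It has a unique fixed point $\nu$. Translates of $\nu$ are also fixed points, so $\nu$ is translation-invariant. Moreover, $\nu=\nu*\mu'$ is an average of translates of $\mu'$, so it is within $\eta$ of $\mu'$.

By Mackey's theorem, $K$ is compact and metrizable, with Haar measure $\nu$. This proves item 1. ∎

### A.4 The Upper Bound in Theorem 5.6

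Treat the draws $u$ and the mark answers $y\in[0,1]^m$ as variables, and split the program into paths. The statement "this run returns an allocation with envy" becomes a finite disjunction of systems of equations and strict inequalities. Their terms are built from affine maps and the functions $F_a$, extended by the identity outside $[0,1]$, so they are continuous in $(u,y)$.

Replace each strict inequality $t>0$, including the bounds on $u$, by $t\ge1/n$. Let $C_n$ be the projection of the resulting compact set onto the $u$-coordinates. The set of draws causing envy is the increasing union of the $C_n$. In particular, it is measurable.

Code the valuations by rational approximations to their values at rational points, together with a modulus of continuity. Being a valid code is an arithmetical condition. Relative to a code, each $C_n$ is effectively compact, uniformly in $e$ and $n$, so its measure can be computably approximated from above.

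The condition $\mathrm{fail}(e,V)>p$ says that some $C_n$ has measure at least some rational $p'>p$. It is therefore arithmetical in the code. The statement $\mathrm{err}_{\mathsf{All}}(e)\le p$ says that this condition fails for every valid code, so it is $\Pi^1_1$. ∎
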